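\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,xcolor,mdframed}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newmdenv[backgroundcolor=gray!10,linecolor=gray!80,linewidth=1pt]{boxedthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

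\title{Short proofs of non-convergence and non-accumulation for Adam
and related adaptive stochastic gradient descent methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks are usually trained by adaptive variants of stochastic
gradient descent (SGD) such as Adam, RMSprop, Adamax, and AMSGrad. Dereich,
Graeber, and Jentzen showed that adaptivity is no substitute for decaying
learning rates. Their first main theorem rules out mean square convergence to
any random vector. Their second rules out convergence in mean of a single
component and, under stronger hypotheses, of each of its subsequences.

We give short, self-contained proofs of both theorems at full strength. The
first follows from one union bound and Tonelli's theorem. For the second, a
sign argument replaces an a priori bound imported from a companion article,
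and a four-point identity replaces a compactness argument. No conditional
expectations are used.
\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic gradient descent (SGD) methods are the basic tool for training deep
artificial neural networks (ANNs). Each step uses a fresh mini-batch of data
and thereby adds fresh noise to the iterate. For the standard SGD method with
learning rates $\gamma_n$ and mini-batch sizes $J_n$ the variance of this noise
is of order $\gamma_n^2/J_n$, so mean square convergence requires this quotient
to vanish. Adaptive methods such as the adaptive moment estimation (Adam)
optimizer \cite{KB} divide each step by a quantity which depends on all
gradients seen so far, including the current one. One might hope that this
division damps the noise. Dereich, Graeber, and Jentzen \cite{DGJ} proved that
it does not, and the purpose of this article is to simplify their proof.

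\subsection{Non-convergence of Adam for quadratic problems and for deep ANNs}

We begin with the two special cases which are highlighted in
\cite[Theorems~1.2 and~1.3]{DGJ}.\footnote{Numbers refer to the revised arXiv
version of \cite{DGJ}, whose two main theorems are in its Subsections~3.4
and~3.5. We write $\norm{\cdot}$ for the Euclidean norm and $\theta^{(i)}$ for
the $i$-th component of $\theta$, and we put $0^0=1$. An infimum over
$\vartheta$ always runs over all random variables on the given probability
space with values in $\R^d$ or $\R$, as appropriate.}

\begin{boxedthm}
\begin{theorem}[Dereich, Graeber, and Jentzen]\label{thm:intro}
Let $d,m\in\N$, $\eps>0$, $\alpha,\beta\in[0,1)$, let
$\gamma\colon\N\to[0,\infty)$ and $J\colon\N\to\N$ satisfy
$\limsup_{n\to\infty}\gamma_n^2/J_n>0$, and let $X_{n,j}$, $n\in\N$,
$1\le j\le J_n$, be bounded i.i.d.\ random vectors in $\R^m$. Let
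$\ell\colon\R^d\times\R^m\to\R$ be of one of the following two types.
\begin{enumerate}[label=(\alph*)]
\item\label{it:quad} We have $m=d$, $\ell(\theta,x)=\norm{\theta-x}^2$, and
$\sum_{i=1}^d\Var(X_{1,1}^{(i)})>0$.
\item\label{it:ann} The vector $\theta$ lists the entries of the weight
matrices $\mathsf w_1,\dots,\mathsf w_L$ and the bias vectors
$\mathsf b_1,\dots,\mathsf b_L$ of an ANN
\[
\cN_1^\theta(v)=\mathsf w_1v+\mathsf b_1,\qquad
\cN_k^\theta(v)=\mathsf w_k\,\mathbb A(\cN_{k-1}^\theta(v))+\mathsf b_k
\quad(2\le k\le L),
\]
where $\mathbb A\in C^1(\R,\R)$ acts componentwise and $\mathbb A'$ grows at
most polynomially. We have $\ell(\theta,(v,w))=\norm{\cN_L^\theta(v)-w}^2$ and
$\inf_{\theta}\E[\ell(\theta,X_{1,1})]>0$.
\end{enumerate}
Let $\Theta_0\in\R^d$, $M_0=\mathbb V_0=0\in\R^d$, and for $n\in\N$ let, with
all operations taken componentwise,
\begin{gather*}
H_n=\frac1{J_n}\sum_{j=1}^{J_n}(\nabla_\theta\ell)(\Theta_{n-1},X_{n,j}),
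\qquad M_n=\alpha M_{n-1}+(1-\alpha)H_n,\\
\mathbb V_n=\beta\mathbb V_{n-1}+(1-\beta)H_n^2,\qquad
\Theta_n=\Theta_{n-1}
-\frac{\gamma_nM_n}{\eps+[(1-\beta^n)^{-1}\mathbb V_n]^{1/2}}.
\end{gather*}
Then $\inf_\vartheta\limsup_{n\to\infty}\E\norm{\Theta_n-\vartheta}^2>0$.
\end{theorem}
\end{boxedthm}

Theorem~\ref{thm:intro} is a special case of Theorem~\ref{thm:A} below, which
contains the first main result \cite[Theorem~3.11]{DGJ}.
Theorem~\ref{thm:B} below contains the second main result
\cite[Theorem~3.15]{DGJ}. It bounds the mean absolute error of one component
from below, and it gives conditions for \emph{non-accumulation}, meaning that
the bound holds with $\liminf$ in place of $\limsup$.

\subsection{Comparison with the original proofs}

We keep the outer scheme of \cite{DGJ}: control the denominator in terms of the
past, show that the fresh noise separates $\Theta_n$ from earlier iterates, and
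apply the triangle inequality. The estimates which carry this scheme are
replaced as follows.
\begin{enumerate}[label=(\arabic*)]
\item For the first theorem, \cite{DGJ} carries a random majorant of the
denominator through a conditional second moment estimate and then bounds a
localized fractional moment of this majorant. We work on the single event that
$\norm{\Theta_k}$ grows at most linearly in the age $n-k$. It has probability
at least $1/2$, and on it the denominator is bounded by a constant.
\item For the second theorem, \cite{DGJ} imports a pathwise a priori bound from
\cite[Corollary~2.6]{DGJR}. Lemma~\ref{lem:bound} proves what is needed in a
few lines. The steps are bounded, so an iterate which is far from the origin
has been far from it for a long time, and so its momentum pushes it back.
\item For non-accumulation with momentum, \cite[Lemma~3.14]{DGJ} counts the
roots of a quadratic equation and appeals to compactness. This requires a
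further event which keeps the parameters away from zero. We use a mixed second
difference instead. The resulting bound is explicit and can be integrated
directly. All three cases of the theorem are read off from
Proposition~\ref{prop:step}.
\item We never center a random variable at its conditional mean. The past is
frozen only inside non-negative integrands, so Tonelli's theorem takes the
place of the generalized conditional expectations and variances of
\cite[Section~2]{DGJ}.
\end{enumerate}
As a by-product, the second theorem needs no integrability or size conditions
on the initial values.

\subsection{Literature review}

The closest earlier works are \cite{DGJ} and its companion \cite{DGJR}. We know
of no other proof of the two theorems. In \cite[Section~2]{DGJR} the a priori
bounds for Adam come after a separate analysis of the momentum method with
small learning rates. Their explicit constants are not needed here. The
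boundedness of the steps of Adam, which is our input for
Lemma~\ref{lem:bound}, is well known (cf.\ \cite[Section~2.1]{KB} and
\cite[Lemma~2.3]{DGJR}). A priori bounds for a wider class of strongly convex
problems with vanishing learning rates are proved in \cite{DDJ}.

Lemma~\ref{lem:resample} is a probabilistic form of van der Corput's sublevel
set estimate. Evaluating a function at the four corners of a rectangle is a
standard device for such estimates (see Carbery, Christ, and Wright \cite{CCW})
and for decoupling (see Costello, Tao, and Vu \cite{CTV}). The idea of
exchanging two samples of the mini-batch is already in
\cite[Lemma~3.14]{DGJ}, where three of the four corners appear. We also take
from \cite{DGJ} the restriction to bounded initial values, the inequality
\eqref{eq:slope}, and the treatment of the output bias in
Section~\ref{sec:specific}.

For other obstructions to the convergence of Adam we refer to \cite{RKK} (a
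convex counterexample), \cite{BW} (deterministic limit cycles), and \cite{DDJW}
(asymmetric data). For the long-time behavior of SGD and of Adam with a
constant learning rate we refer to \cite{DDB} and \cite{BB}, respectively.

\subsection{Structure of this article}

Section~\ref{sec:means} contains two inequalities for a single mini-batch.
Section~\ref{sec:general} proves the two main theorems.
Section~\ref{sec:specific} checks their hypotheses for specific optimizers and
deduces Theorem~\ref{thm:intro}. A reader who is interested only in
Theorems~\ref{thm:intro} and~\ref{thm:A} can skip Section~\ref{sec:means} and
Subsections~\ref{sub:bound} and~\ref{sub:B}.

\section{Lower bounds for functions of mini-batch means}\label{sec:means}

Lemma~\ref{lem:resample} says that a function with a large first or second
derivative cannot be small on average at a mini-batch mean.
Proposition~\ref{prop:step} applies this to one step of an adaptive method.

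\begin{setting}\label{set:batch}
Let $K>0$ and $J\in\N$, let $Y_1,\dots,Y_J$ be i.i.d.\ random variables with
values in $[-K,K]$, let $\bar Y=\frac1J\sum_{j=1}^JY_j$, and let
$0\le s\le\Var(Y_1)/(2KJ)$.
\end{setting}

\begin{lemma}[Resampling]\label{lem:resample}
Assume Setting~\ref{set:batch}, let $\mu>0$, and let $\psi\colon[-K,K]\to\R$ be
measurable.
\begin{enumerate}[label=(\roman*)]
\item\label{it:first} If $\abs{\psi(x)-\psi(y)}\ge\mu\abs{x-y}$ for all $x,y$,
then $\E\abs{\psi(\bar Y)}\ge\mu s$.
\item\label{it:second} If $J\ge2$, $\psi\in C^2$, and $\abs{\psi''}\ge\mu$,
then $\E\abs{\psi(\bar Y)}\ge\mu s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
The claims concern only distributions, so we may take an independent copy
$(Y_j')$ of $(Y_j)$. The random variables $D_j=(Y_j'-Y_j)/J$ are independent,
and $\abs{Y_j'-Y_j}\le2K$ gives
$\E\abs{D_j}\ge\E[(Y_j'-Y_j)^2]/(2KJ)\ge2s$. Since $\bar Y+D_1$ has the law of
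$\bar Y$, item~\ref{it:first} follows from
\[
2\,\E\abs{\psi(\bar Y)}\ge\E\abs{\psi(\bar Y+D_1)-\psi(\bar Y)}
\ge\mu\,\E\abs{D_1}\ge2\mu s.
\]
For item~\ref{it:second} we use the identity
\begin{multline*}
\psi(\bar Y+D_1+D_2)-\psi(\bar Y+D_1)-\psi(\bar Y+D_2)+\psi(\bar Y)\\
=D_1D_2\int_0^1\!\!\int_0^1\psi''(\bar Y+xD_1+yD_2)\,\mathrm dx\,\mathrm dy.
\end{multline*}
All arguments lie in $[-K,K]$, the four on the left have the law of $\bar Y$,
and $\psi''$ has constant sign. Hence
$4\,\E\abs{\psi(\bar Y)}\ge\mu\,\E\abs{D_1}\,\E\abs{D_2}\ge4\mu s^2$.
\end{proof}

\begin{prop}[One adaptive step]\label{prop:step}
Assume Setting~\ref{set:batch}, let $\eps,\lambda,\Lambda>0$ and $u,t\in\R$,
let $v\colon[-K,K]\to[0,\infty)$ be measurable with $\eps+v\le\Lambda$, and let
\[
f(x)=\frac{u+\lambda x}{\eps+v(x)}\qquad\text{and}\qquad
e=\E\abs{f(\bar Y)-t}.
\]
\begin{enumerate}[label=(\roman*)]
\item\label{it:zero} If $t=0$, then $e\ge\lambda s/\Lambda$.
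\item\label{it:mono} If $u=0$ and $y\,v(x)\le x\,v(y)$ for all $y<x$, then
$e\ge\lambda\eps s/\Lambda^2$.
\item\label{it:root} If $J\ge2$ and $v(x)=(a^2+b^2x^2)^{1/2}$ with $a,b\ge0$,
then $e\ge\lambda a^2bs^2/(2\Lambda^4)$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Put $\psi(x)=u+\lambda x-t(\eps+v(x))$, so that
$e\ge\E\abs{\psi(\bar Y)}/\Lambda$. If $t=0$, then $\psi$ has slope $\lambda$,
and Lemma~\ref{lem:resample}\ref{it:first} gives item~\ref{it:zero}. In
item~\ref{it:mono} we have for $y<x$ that
\begin{equation}\label{eq:slope}
f(x)-f(y)
=\lambda\,\frac{\eps(x-y)+x\,v(y)-y\,v(x)}{(\eps+v(x))(\eps+v(y))}
\ge\frac{\lambda\eps}{\Lambda^2}\,(x-y),
\end{equation}
and we apply Lemma~\ref{lem:resample}\ref{it:first} to $f-t$.

In item~\ref{it:root} we may assume $a,b>0$. Then $\abs{v'}\le b$ and
$v''=a^2b^2/v^3\ge a^2b^2/\Lambda^3$. If $\abs{t}b\ge\lambda/2$, then
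$\abs{\psi''}=\abs{t}v''\ge\lambda a^2b/(2\Lambda^3)$, and
Lemma~\ref{lem:resample}\ref{it:second} gives the claim. Otherwise
$\psi'=\lambda-tv'\ge\lambda/2$, and Lemma~\ref{lem:resample}\ref{it:first}
gives $e\ge\lambda s/(2\Lambda)$. This implies the claim because $a\le\Lambda$
and $bs\le bK\le\Lambda$.
\end{proof}

\section{Non-convergence for general adaptive SGD methods}\label{sec:general}

After fixing the class of methods, we prove the first main result in
Theorem~\ref{thm:A}. We then combine the deterministic Lemma~\ref{lem:bound}
with Proposition~\ref{prop:step} to prove the second main result in
Theorem~\ref{thm:B}.

\subsection{A general class of adaptive SGD methods}

\begin{setting}\label{set:sgd}
Let $d\in\N$, $\eps>0$, $\alpha\in[0,1)$, $\gamma\colon\N\to[0,\infty)$, and
let $(\Omega,\mathcal F,(\F_n)_{n\in\N_0},\P)$ be a filtered probability space.
For $n\in\N$ let $\cX_n$ be a measurable space, let $X_n\colon\Omega\to\cX_n$
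be $\F_n$-measurable and independent of $\F_{n-1}$, and let
$G_n\colon\R^d\times\cX_n\to\R^d$ and $V_n\colon\R^{n+1}\to[0,\infty)$ be
measurable. Let $\Theta_0,M_0,H_0\colon\Omega\to\R^d$ be $\F_0$-measurable, and
for $n\in\N$ and $1\le i\le d$ let
\begin{gather*}
H_n=G_n(\Theta_{n-1},X_n),\qquad
M_n=\alpha^nM_0+(1-\alpha)\sum_{k=1}^n\alpha^{n-k}H_k,\\
\Theta_n^{(i)}=\Theta_{n-1}^{(i)}
-\frac{\gamma_nM_n^{(i)}}{\eps+V_n(H_0^{(i)},\dots,H_n^{(i)})}.
\end{gather*}
\end{setting}

This is the recursion of \cite[Theorems~3.11 and~3.15]{DGJ}, where $\cX_n$ is a
cube and $M_0,H_0$ are called $\mathfrak M_1,\mathfrak M_2$. The processes
$\Theta,M,H$ are adapted, and $M_n=\alpha M_{n-1}+(1-\alpha)H_n$. If $W$ is an
$\F_{n-1}$-measurable random vector, then the law of $(W,X_n)$ is a product
measure. Tonelli's theorem therefore gives for every measurable $\Phi\ge0$ that
\begin{equation}\label{eq:freeze}
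\E[\Phi(W,X_n)]=\int_\Omega\E[\Phi(W(\omega),X_n)]\,\P(\mathrm d\omega).
\end{equation}

\subsection{Non-convergence in mean square}

\begin{theorem}\label{thm:A}
Assume Setting~\ref{set:sgd}, and let $\beta\in[0,1)$ and $c,p>0$ satisfy for
all $n\in\N$, $\theta\in\R^d$, $x\in\cX_n$, $y=(y_0,\dots,y_n)\in\R^{n+1}$ that
\begin{equation}\label{eq:growth}
\norm{G_n(\theta,x)}\le c(1+\norm{\theta})^p\qquad\text{and}\qquad
V_n(y)^2\le c\sum_{k=0}^n\beta^{n-k}y_k^2.
\end{equation}
Let $\sigma_n^2=\inf_{\theta\in\R^d}\sum_{i=1}^d\Var(G_n^{(i)}(\theta,X_n))$,
and assume $\limsup_{n\to\infty}\gamma_n^2\sigma_n^2>0$. Then
\[
\inf_\vartheta\,\limsup_{n\to\infty}\E\norm{\Theta_n-\vartheta}^2>0.
\]
\end{theorem}

In \cite[Theorem~3.11]{DGJ} the last hypothesis is replaced by the conditions
$\inf_nJ_n^q\sigma_n^2>0$ and $\limsup_n\gamma_n^2J_n^{-q}>0$ for some
$q\in\R$, which imply it.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
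If the infimum is infinite, there is nothing to prove. Otherwise we fix a
random vector $\xi$ and numbers $N,r\in\N$ with
$\E\norm{\Theta_k-\xi}^2\le r$ for all $k\ge N$. Put
$Z=\max\{\norm{\xi},\norm{H_0},\norm{\Theta_0},\dots,\norm{\Theta_{N-1}}\}$,
and for $R>0$ consider the events
\[
A_n=\bigl\{\norm{H_0}\le R\text{ and }\norm{\Theta_k}\le2R(n-k)
\text{ for all }0\le k<n\bigr\}\in\F_{n-1}.
\]
If $Z\le R$ and $A_n$ fails, then $\norm{\Theta_k-\xi}>R(n-k)$ for some $k$
with $N\le k<n$. Chebyshev's inequality thus gives
\[
1-\P(A_n)\le\P(Z>R)+\sum_{j=1}^\infty\frac{r}{R^2j^2}.
\]
We fix $R$ so large that $\P(A_n)\ge1/2$ for all $n$. By \eqref{eq:growth}, on
$A_n$ we have for every $i$ that
\[
V_n(H_0^{(i)},\dots,H_n^{(i)})
\le K:=\Bigl[cR^2+c^3\sum_{j=1}^\infty\beta^{j-1}(1+2Rj)^{2p}\Bigr]^{1/2}
<\infty.
\]
A second moment is at least the variance, so
$\E\norm{u+(1-\alpha)G_n(\theta,X_n)}^2\ge(1-\alpha)^2\sigma_n^2$ for all
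$u,\theta\in\R^d$. Hence \eqref{eq:freeze} with
$W=(\one_{A_n},\alpha M_{n-1},\Theta_{n-1})$ shows for every $\vartheta$ that
\begin{align*}
2\,\E\norm{\Theta_n-\vartheta}^2+2\,\E\norm{\Theta_{n-1}-\vartheta}^2
&\ge\E\norm{\Theta_n-\Theta_{n-1}}^2\\
&\ge\frac{\gamma_n^2\,\E[\one_{A_n}\norm{M_n}^2]}{(\eps+K)^2}
\ge\frac{(1-\alpha)^2}{2(\eps+K)^2}\,\gamma_n^2\sigma_n^2.
\end{align*}
As $K$ depends neither on $n$ nor on $\vartheta$, the claim follows by taking
the limit superior.
\end{proof}

\subsection{A priori bounds for momentum methods with bounded steps}
\label{sub:bound}

\begin{lemma}\label{lem:bound}
Let $\alpha\in[0,1)$, $c,R,S>0$, and $0<\eta\le\rho$. Let $(\theta_n)$,
$(m_n)$, $(h_n)$ be real sequences with $\abs{\theta_0},\abs{m_0}\le R$ which
satisfy for all $n\in\N$ that
\begin{gather*}
m_n=\alpha^nm_0+(1-\alpha)\sum_{k=1}^n\alpha^{n-k}h_k,\qquad
\abs{\theta_n-\theta_{n-1}}\le S,\qquad(\theta_n-\theta_{n-1})\,m_n\le0,\\
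\min_{\mu\in\{\eta,\rho\}}\mu(\theta_{n-1}-c)\le h_n
\le\max_{\mu\in\{\eta,\rho\}}\mu(\theta_{n-1}+c).
\end{gather*}
Then $\sup_n\abs{\theta_n}\le\max\{R,T+S\}$, where
$T=c+\frac{R}{(1-\alpha)\eta}+\frac{\rho S}{(1-\alpha)^2\eta}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Suppose that $\theta_{n-1}>T$. For $1\le k\le n$ we have
$\theta_{k-1}\ge\theta_{n-1}-S(n-k)$ and hence
$h_k\ge\eta(\theta_{n-1}-c)-\rho S(n-k)$. Since
$\sum_{k=1}^n\alpha^{n-k}\ge1$ and $\sum_{j\ge0}j\alpha^j\le(1-\alpha)^{-2}$,
this gives
\[
m_n\ge-R+(1-\alpha)\eta(\theta_{n-1}-c)-\frac{\rho S}{1-\alpha}>0,
\]
so $\theta_n\le\theta_{n-1}$. If instead $\theta_{n-1}\le T$, then
$\theta_n\le T+S$. By induction, $\theta_n\le\max\{R,T+S\}$ for all $n$. The
lower bound follows by changing the signs of all three sequences.
\end{proof}

\subsection{Non-convergence and non-accumulation of single components}
\label{sub:B}

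\begin{theorem}\label{thm:B}
Assume Setting~\ref{set:sgd}, fix $i\in\{1,\dots,d\}$, and let
$J\colon\N\to\N$ satisfy $\sup_n(\gamma_n+J_n)<\infty$. Let $\cX$ be a
measurable space, and assume that $\cX_n=\cX^{J_n}$ and
$X_n=(X_{n,1},\dots,X_{n,J_n})$, where all $X_{n,j}$ are i.i.d. Let
$g\colon\R^d\times\cX\to\R$ be measurable with
\[
G_n^{(i)}(\theta,(x_1,\dots,x_{J_n}))=\frac1{J_n}\sum_{j=1}^{J_n}g(\theta,x_j)
\qquad\text{and}\qquad
\nu:=\inf_{\theta\in\R^d}\Var(g(\theta,X_{1,1}))>0.
\]
Let $\beta\in(\alpha^2,1)$, $c,\kappa>0$, and $0<\eta\le\rho$ satisfy for all
$\theta\in\R^d$, $x\in\cX$, $n\in\N$, $y=(y_0,\dots,y_n)\in\R^{n+1}$ that
\begin{gather}
\min_{\mu\in\{\eta,\rho\}}\mu(\theta^{(i)}-c)\le g(\theta,x)
\le\max_{\mu\in\{\eta,\rho\}}\mu(\theta^{(i)}+c),\label{eq:g}\\
\kappa\max_{0\le k\le n}\beta^{(n-k)/2}\abs{y_k}\le V_n(y)
\le c\max_{0\le k\le n}\abs{y_k}.\label{eq:V}
\end{gather}
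Then the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item\label{it:limsup} If $\limsup_{n}\gamma_n>0$, then
$\inf_\vartheta\limsup_{n}\E\abs{\Theta_n^{(i)}-\vartheta}>0$.
\item\label{it:liminf} If $\liminf_{n}\gamma_n>0$, then
$\inf_\vartheta\liminf_{n}\E\abs{\Theta_n^{(i)}-\vartheta}>0$ under each of the
following two conditions.
\begin{itemize}
\item[\textup{(A)}] We have $\alpha=0$, and for all $n$, $y$, and $w<y_n$,
\begin{equation}\label{eq:mono}
w\,V_n(y)\le y_nV_n(y_0,\dots,y_{n-1},w).
\end{equation}
\item[\textup{(B)}] We have $\liminf_nJ_n\ge2$, and for all $n$ and $y$,
\begin{equation}\label{eq:square}
V_n(y)^2=V_n(y_0,\dots,y_{n-1},0)^2+y_n^2\,V_n(0,\dots,0,1)^2.
\end{equation}
\end{itemize}
\end{enumerate}
\end{theorem}

The hypotheses of \cite[Theorem~3.15]{DGJ}, with the constant $\mathfrak c$
used there, give \eqref{eq:g} and \eqref{eq:V} with $c=\max\{1,\mathfrak c\}$
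and $\kappa=(1-\beta)^{1/2}/\mathfrak c$. Its case $z=1$ is covered by
item~\ref{it:limsup}. Its case $z=-1$ is covered by item~\ref{it:liminf}, with
(A) if $\alpha=0$ and with (B) if $\alpha>0$.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Write $\theta_n,m_n,h_n$ for the $i$-th components of $\Theta_n,M_n,H_n$.
Choose $R>0$ such that
$B=\{\max\{\abs{\theta_0},\abs{m_0},\abs{h_0}\}\le R\}\in\F_0$ has positive
probability. By \eqref{eq:V} we have
$\abs{h_k}\le\kappa^{-1}\beta^{-(n-k)/2}V_n(h_0,\dots,h_n)$ for $k\le n$.
Hence, on $B$,
\[
\abs{\theta_n-\theta_{n-1}}
=\frac{\gamma_n\abs{m_n}}{\eps+V_n(h_0,\dots,h_n)}
\le S:=\Bigl(\sup_k\gamma_k\Bigr)
\biggl(\frac R\eps+\frac1\kappa\sum_{j=0}^\infty
\Bigl(\frac{\alpha}{\sqrt\beta}\Bigr)^{j}\biggr)<\infty.
\]
The bounds \eqref{eq:g} are preserved by averaging, so Lemma~\ref{lem:bound}
bounds $\sup_n\abs{\theta_n}$ on $B$ by a constant. By \eqref{eq:g} there is
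thus a constant $K\ge R$ such that on $B$ we have $\abs{g(\Theta_n,x)}\le K$
and $\abs{h_n}\le K$ for all $n\in\N_0$ and $x\in\cX$. Put
\[
\lambda=1-\alpha,\qquad\Lambda=\eps+cK,\qquad s=\frac{\nu}{2K\sup_nJ_n}.
\]

Let $0\le k<n$ with $\gamma_n>0$. For each fixed $\omega\in B$,
Proposition~\ref{prop:step} applies with $J=J_n$ and
\begin{gather*}
Y_j=g(\Theta_{n-1}(\omega),X_{n,j}),\qquad
v=V_n(h_0(\omega),\dots,h_{n-1}(\omega),\,\cdot\,),\\
u=\alpha m_{n-1}(\omega),\qquad
t=(\theta_{n-1}(\omega)-\theta_k(\omega))/\gamma_n.
\end{gather*}
Write $e(\omega)$ for the resulting number $e$. With the past frozen at
$\omega$, the difference $\theta_k-\theta_n$ becomes $\gamma_n(f(\bar Y)-t)$.
So \eqref{eq:freeze} gives for every $\vartheta$ that
\begin{equation}\label{eq:key}
\E\abs{\theta_n-\vartheta}+\E\abs{\theta_k-\vartheta}
\ge\E[\one_B\abs{\theta_n-\theta_k}]=\gamma_n\int_Be\,\mathrm d\P.
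\end{equation}
We now use the three items of Proposition~\ref{prop:step} in turn.
\begin{itemize}
\item If $k=n-1$, then $t=0$, so $e\ge\lambda s/\Lambda$.
\item Under (A) we have $u=0$, so $e\ge\lambda\eps s/\Lambda^2$.
\item Under (B), let $n\ge2$ and $J_n\ge2$. By \eqref{eq:square} and
\eqref{eq:V} we have $v(x)=(a^2+b^2x^2)^{1/2}$ with
$a\ge\kappa\sqrt\beta\,\abs{h_{n-1}(\omega)}$ and $b\ge\kappa$, so
$e\ge\lambda\kappa^3\beta s^2h_{n-1}^2/(2\Lambda^4)$. Moreover,
\eqref{eq:freeze} at time $n-1$ gives
$\E[\one_Bh_{n-1}^2]\ge\P(B)\,\nu/J_{n-1}$.
\end{itemize}
In each case the left side of \eqref{eq:key} is at least $\delta\gamma_n$ for
all large $n$, where $\delta>0$ does not depend on $n$, $k$, or $\vartheta$.
This bound is trivial if $\gamma_n=0$. The choice $k=n-1$ gives
$2\limsup_n\E\abs{\theta_n-\vartheta}\ge\delta\limsup_n\gamma_n$, which proves
item~\ref{it:limsup}. Under (A) or (B) every $k<n$ is allowed. Taking the limit
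inferior first in $n$ and then in $k$ gives
$2\liminf_n\E\abs{\theta_n-\vartheta}\ge\delta\liminf_n\gamma_n$, which proves
item~\ref{it:liminf}.
\end{proof}

\section{Non-convergence for specific adaptive SGD methods}\label{sec:specific}

We first check the conditions on $V_n$ for the adaptive optimizers treated in
\cite[Section~4]{DGJ}. We then check the conditions on $G_n$ for the two loss
functions in Theorem~\ref{thm:intro}.

\subsection{Adam, RMSprop, Adamax, and AMSGrad}\label{sub:list}

Let $Q_n(y)=[(1-\beta)\sum_{k=0}^n\beta^{n-k}y_k^2]^{1/2}$. With
$H_0^{(i)}=[\mathbb V_0^{(i)}/(1-\beta)]^{1/2}$, the recursion
$\mathbb V_n=\beta\mathbb V_{n-1}+(1-\beta)H_n^2$ has the solution
$\mathbb V_n^{(i)}=Q_n(H_0^{(i)},\dots,H_n^{(i)})^2$. Clearly,
\begin{equation}\label{eq:Q}
(1-\beta)^{1/2}\max_{0\le k\le n}\beta^{(n-k)/2}\abs{y_k}\le Q_n(y)
\le\max_{0\le k\le n}\abs{y_k}.
\end{equation}
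\begin{itemize}
\item \emph{Adam} and \emph{RMSprop} (the case $\alpha=0$) have
$V_n=\zeta_nQ_n$ with a bounded sequence $\zeta_n\ge0$, such as
$\zeta_n=(1-\beta^n)^{-1/2}$. The bound on $V_n$ in \eqref{eq:growth} and the
identity \eqref{eq:square} are immediate. If $\inf_n\zeta_n>0$, then
\eqref{eq:Q} gives \eqref{eq:V}. Condition \eqref{eq:mono} holds because
$x\mapsto x(a^2+b^2x^2)^{-1/2}$ is increasing for $a>0$, and the case $a=0$
follows by continuity.
\item \emph{Adamax} has $V_n(y)=\max_{0\le k\le n}\beta^{n-k}\abs{y_k}$, so
$V_n(y)^2\le\sum_{k=0}^n\beta^{n-k}y_k^2$, as required in \eqref{eq:growth}.
\item \emph{AMSGrad} has $V_n(y)=\max_{0\le j\le n}Q_j(y_0,\dots,y_j)$, so
\eqref{eq:Q} gives \eqref{eq:V}.
\end{itemize}
The bias correction of the first moment replaces $\gamma_n$ by
$\gamma_n/(1-\alpha^n)$ and affects none of the hypotheses.

\subsection{Quadratic problems and deep ANNs}

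\begin{proof}[Proof of Theorem~\ref{thm:intro}]
After discarding a null set, all $X_{n,j}$ take values in one closed ball
$\cX\subseteq\R^m$. We are in Setting~\ref{set:sgd} with
$X_n=(X_{n,j})_{j\le J_n}$, $\F_n=\sigma(X_1,\dots,X_n)$, $H_0=0$,
$V_n=(1-\beta^n)^{-1/2}Q_n$, and
$G_n(\theta,x)=\frac1{J_n}\sum_j(\nabla_\theta\ell)(\theta,x_j)$. Here
$\sigma_n^2=\delta/J_n$, where
\[
\delta=\inf_{\theta\in\R^d}\sum_{i=1}^d
\Var\bigl((\nabla_\theta\ell)^{(i)}(\theta,X_{1,1})\bigr).
\]
By Theorem~\ref{thm:A} and Subsection~\ref{sub:list} it suffices to show that
$\delta>0$ and that $\nabla_\theta\ell$ grows at most polynomially in $\theta$,
uniformly on $\cX$. In case~\ref{it:quad} both facts follow from
$\nabla_\theta\ell(\theta,x)=2(\theta-x)$.

In case~\ref{it:ann} consider the functions $F\colon\R^d\times\cX\to\R$ which
are $C^1$ in $\theta$ and for which $\abs{F}+\norm{\nabla_\theta F}$ is bounded
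by a polynomial in $\norm{\theta}$. This class contains the constants and the
coordinates of $\theta$ and $x$. It is closed under sums and products. It is
also closed under $F\mapsto\mathbb A\circ F$, because $\mathbb A'$ and hence
$\mathbb A$ grow at most polynomially. So it contains $\ell$.

Finally, fix $\theta$, write $X_{1,1}=(v,w)$, and put $Z=\cN_L^\theta(v)-w$.
The gradient of $\ell(\theta,X_{1,1})$ with respect to $\mathsf b_L$ is $2Z$.
The variances of its components add up to
$4\,\E\norm{Z-\E Z}^2=4\,\E[\ell(\theta',X_{1,1})]$, where $\theta'$ is
obtained from $\theta$ by replacing $\mathsf b_L$ with $\mathsf b_L-\E Z$.
Therefore $\delta\ge4\inf_\theta\E[\ell(\theta,X_{1,1})]>0$.
\end{proof}

\end{document}
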